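\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp bounds on the effect of dependence in a two-station queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server alternates between two stations, at which customers are prepared before they are served. We assume only that
the customers are identically distributed with finite means, and we find the best possible upper and lower bounds on
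the ratio of the mean cycle time to its value for independent customers. The bounds involve one number, the maximal
correlation between a customer and the past. If the customers are regulated by a stationary Markov chain with maximal
correlation $\rho$, the ratio differs from one by at most $\rho/(1+\rho)$, and this is sharp on both sides for every
$\rho$. For more stations, with service times independent of the preparation times, we obtain the sharp lower bound
for the mean waiting time. Finally, when a chain regulates the difference between a preparation time and the preceding
service time, we give a necessary and sufficient condition for one chain to cause at least as much waiting as another
for all distributions, provided that one of the two is reversible. This includes the comparison of an arbitrary chain
with independent input.
\end{abstract}

\section{Introduction}\label{s:intro}
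Suppose that one server attends two stations in turn, and that neither station ever runs out of customers. Customer $n$
needs a preparation of length $B_n$, which begins when the previous customer at his station leaves and does not occupy
the server, and then a service of length $A_n$. The time $W_n$ that the server spends waiting for customer $n$ satisfies
\begin{equation}\label{recursion}
W_n=(B_n-A_{n-1}-W_{n-1})^+,\qquad n\geqslant1,
\end{equation}
where $x^+=\max\{0,x\}$ and $A_0=W_0=0$. We call the time $R_n=W_n+A_n$ between two departures the cycle time, and we
write $c$ for its long-run mean. In an ergodic system the throughput is $1/c$.

The recursion comes from the study of a picker who operates two carousels \cite{park}, and most of its theory concerns
independent input; see \cite{vlasiou}. Vlasiou, Adan and Boxma \cite{vab} pointed out that carousel orders are
dependent. They computed the waiting-time distribution for two dependence structures, under assumptions that make the
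transforms rational. In their numerical examples Markov modulation lengthened the waits, in one case markedly and in
another hardly at all, while the second structure could shorten them. Dimitriou \cite{dim24,dim25} has since extended
the transform analysis to Markov-modulated multiplicative recursions, and again examined the effect of correlation
numerically. These studies raise two questions that the solution of a particular model does not settle. How large can
the effect of dependence be? And when is its direction determined by the dependence alone?

Our main result answers the first question. Let the pairs $(A_n,B_n)$ have a common distribution with finite means, and
let $c^\circ$ be the mean cycle time when these pairs are independent. Let $\rho$ be the maximal correlation between one
pair and all earlier ones. We prove that
\begin{equation}\label{eq:main}
\max\biggl\{\frac12,\ \Bigl(\sqrt{1+\rho^2/4}-\rho/2\Bigr)^2\biggr\}
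\ \leqslant\ \frac{c}{c^\circ}\ \leqslant\ 1+\frac{\rho}{1+\rho},
\end{equation}
and that neither bound can be improved for any $\rho$. The input need not be Markovian or stationary, and $A_n$ may
depend on $B_n$ in any way. If the customers are regulated by a stationary Markov chain, as in the first model of
\cite{vab}, and $\rho$ now denotes the maximal correlation of two successive states, the sharp bounds become symmetric:
\begin{equation}\label{eq:main markov}
\Bigl|\frac{c}{c^\circ}-1\Bigr|\leqslant\frac{\rho}{1+\rho}.
\end{equation}
For instance, a chain with $\rho=0.1$ changes the mean cycle time by at most one part in eleven, whatever the
distributions.

For the second question we let a stationary chain with transition operator $P$ regulate the differences $B_n-A_{n-1}$.
We show that the mean waiting time is at least its value for independent differences, for all distributions, if and only
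if $\|I+2P\|_0\leqslant1$. It is at most that value, for all distributions, if and only if $\|I-2P\|_0\leqslant1$. Here
$\|\cdot\|_0$ is the operator norm on square-integrable functions of mean zero, and $P$ need not be reversible. Both
statements are cases of a criterion that compares any chain with any reversible chain. If the chain regulates both times
of the \emph{same} customer, then no two distinct finite chains are ordered for all distributions.

For Lindley's recursion, questions of direction go back to Ross \cite{ross}. Positive results are known for
stochastically monotone environments \cite{br}. The general problem is posed in \cite{leskela}, and Shmalo \cite{shmalo}
has shown that the mean workload need not be monotone in the speed of the environment. Ratios such as $c/c^\circ$ are
known in stochastic optimisation as correlation gaps \cite{adsy}, where the worst case is usually taken over all joint
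distributions with given marginals. They have been studied for matchings \cite{gl}, and \eqref{recursion} is the
recursion for a maximum-weight matching on a path; cf.\ \cite{gns}. That setting corresponds to the endpoint $\rho=1$ of
\eqref{eq:main}. We know of no earlier distribution-free bound for this queue in terms of the strength of the dependence.
We use three classical devices, namely Poisson's equation, Hoeffding's decomposition of a covariance over levels, and
Lindeberg's replacement of one variable at a time. The comparison criterion is in the spirit of the orderings of
asymptotic variances of Peskun and Tierney \cite{peskun,tierney} and of variational principles for non-reversible chains
\cite{landim}, although it uses none of these results.

In Section~\ref{s:general} we allow arbitrary dependencies. We prove \eqref{eq:main} in Section~\ref{ss:cycle}, treat
more than two stations in Section~\ref{ss:many}, and give the extremal inputs in Section~\ref{ss:egs1}.
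Section~\ref{s:markov} concerns Markov modulation. We prove \eqref{eq:main markov} in Section~\ref{ss:size} and the
comparison criterion in Section~\ref{ss:direction}, and in Section~\ref{ss:egs2} we return to the examples of \cite{vab}.

\section{Arbitrary dependencies}\label{s:general}
Write $J_n=(A_n,B_n)$ and $S_n=A_n+B_n$. We assume that every $J_n$ is distributed as a non-negative pair $(A,B)$, and
that $S=A+B$ satisfies $0<\e[S]<\infty$. Let $\rho\in[0,1]$ be the smallest number such that
\begin{equation}\label{eq:rho}
\cov[U,V]^2\leqslant\rho^2\,\var[U]\,\var[V]
\end{equation}
for all $n$, all square-integrable functions $U$ of $J_n$, and all square-integrable functions $V$ of
$J_1,\ldots,J_{n-1}$. This is the maximal correlation \cite{renyi} between a customer and the past. It vanishes exactly
when the customers are independent.

By \eqref{recursion} the cycle times satisfy $R_0=0$ and
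\begin{equation}\label{eq:R}
R_n=S_n-\min\{B_n,R_{n-1}\},\qquad\text{so that}\qquad R_n\leqslant S_n\leqslant R_n+R_{n-1}.
\end{equation}
We let $c$ denote any limit point of $\frac1n\sum_{k=1}^n\e[R_k]$, so no stability condition is needed. For independent
customers distributed as $(A,B)$ this sequence converges, as we shall see, and $c^\circ$ is its limit. An integral without
limits is taken over the level $y\in(0,\infty)$, and we put
\[
s(y)=\p[S>y],\qquad G_n(y)=\p[R_n>y]\leqslant s(y).
\]

\subsection{The mean cycle time}\label{ss:cycle}
We first express $c-c^\circ$ as an integral of covariances. Consider the affine map
\[
(\Gamma g)(y)=\e\bigl[\ind{y<B}\,(1-g(S-y))\bigr].
\]
It maps the closed, bounded, convex set $\{g:0\leqslant g(y)\leqslant\p[B>y]\}\subset L^2(0,\infty)$ into itself. By
Jensen's inequality and the substitution $y\mapsto S-y$, it does not increase distances. The averages $\bar g_n$ of the
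first $n$ iterates of any point satisfy $\Gamma\bar g_n-\bar g_n\to0$, so each of their weak limit points is a fixed
point. We choose a Borel version $g$ of a fixed point, with values in $[0,1]$, and define
\[
F=1-g,\qquad t_n(y)=\ind{y<B_n}\,F(S_n-y),\qquad \kappa_n(y)=-\cov\bigl[t_n(y),\ind{R_{n-1}>y}\bigr].
\]
Thus $t_n(y)$ is a function of $J_n$ with values in $[0,1]$, and $\e[t_n(y)]=g(y)$ for almost every $y$.

\begin{lemma}\label{l:identity}
We have $c^\circ=\int sF$ and
\begin{equation}\label{eq:identity}
\frac1n\sum_{k=1}^n\e[R_k]=c^\circ+\frac1n\sum_{k=1}^n\int\kappa_k+O(1/n).
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\int\e[t_n^{\,j}]\leqslant\int sF^j\leqslant c^\circ,\qquad j=1,2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi(r)=\int_0^rF$. From \eqref{eq:R} we obtain
\[
\Phi(R_n)=\Phi(S_n)-\int t_n(y)\,\ind{R_{n-1}>y}\dd y.
\]
Take expectations, and use $\e[\Phi(S_n)]=\int sF$ and $\int gG_{n-1}=\e[R_{n-1}]-\e[\Phi(R_{n-1})]$. The result is
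\[
\e[R_{n-1}]=\int sF+\int\kappa_n+\e[\Phi(R_{n-1})]-\e[\Phi(R_n)].
\]
Since $0\leqslant\Phi(R_n)\leqslant R_n\leqslant S_n$, averaging gives \eqref{eq:identity} with $\int sF$ in place of
$c^\circ$. The function $F$ depends only on the distribution of $(A,B)$, and all $\kappa_n$ vanish for independent
customers. Hence $c^\circ$ exists and equals $\int sF$. Finally,
$\int t_n^{\,j}=\int_{A_n}^{S_n}F^j\leqslant\int_0^{S_n}F^j$, which gives \eqref{eq:moments}.
\end{proof}

There are two restrictions on $\kappa_n(y)$. One is \eqref{eq:rho}, and the other is that $t_n(y)$ is non-negative. The
next lemma combines them into a bound whose integral over $y$ is controlled by $c^\circ$ alone, although $g$ is not known
explicitly.

\begin{lemma}\label{l:key}
Let $0<\rho\leqslant1$, $\theta=\rho/(1+\rho)$ and $m=1/(1+\theta)$. Let $t$ be a random variable with values in $[0,1]$
and mean $g$, let $E$ be an event of probability $G$, and put $\kappa=-\cov[t,\mathbf 1_E]$. If
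$\kappa^2\leqslant\rho^2\,\var[t]\,G(1-G)$, then
\begin{equation}\label{eq:key}
\frac{2m}{\theta}\,\kappa\leqslant\e[t^2]+G\,(1-g)(2m-1+g).
\end{equation}
\end{lemma}
\begin{proof}
The right-hand side is non-negative because $m>1/2$, so we may assume that $\kappa>0$. Then $0<G<1$. Since
$m(1+\theta)=1$, we have $(1-g)(2m-1+g)=m^2-(g-m\theta)^2$. The right-hand side of \eqref{eq:key} therefore equals
\begin{equation}\label{eq:three terms}
\var[t]+\bigl(g^2-G(g-m\theta)^2\bigr)+Gm^2.
\end{equation}
The first term is at least $\kappa^2/(\rho^2G(1-G))$. The second term increases in $g\geqslant0$, and
$g\geqslant\kappa/G$ because $\kappa=gG-\e[t\,\mathbf 1_E]$. Hence \eqref{eq:three terms} is at least
\[
\frac{\kappa^2}{G}\Bigl(\frac1{\rho^2(1-G)}+\frac1G-1\Bigr)+2m\theta\kappa+(1-\theta^2)\,Gm^2.
\]
By the Cauchy--Schwarz inequality,
\[
\frac1{\rho^2(1-G)}+\frac1G\geqslant\Bigl(\frac1\rho+1\Bigr)^2=\frac1{\theta^2}.
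\]
It follows that \eqref{eq:three terms} is at least
\[
(1-\theta^2)\Bigl(\frac{\kappa^2}{\theta^2G}+Gm^2\Bigr)+2m\theta\kappa
\geqslant(1-\theta^2)\frac{2m\kappa}{\theta}+2m\theta\kappa=\frac{2m\kappa}{\theta}.\qedhere
\]
\end{proof}

\begin{theorem}[Arbitrary dependence]\label{th:general}
For identically distributed customers with finite means, the bounds \eqref{eq:main} hold. For each value of $\rho$ in
$[0,1]$, they are the infimum and the supremum of $c/c^\circ$ over all such inputs whose maximal correlation is at most
that value, even if only stationary inputs are allowed.
\end{theorem}
\begin{proof}
The case $\rho=0$ is contained in Lemma~\ref{l:identity}, so let $\rho>0$. The cycle time $R_{n-1}$ is a function of
$J_1,\ldots,J_{n-1}$. By \eqref{eq:rho} we may apply Lemma~\ref{l:key} to $t_n(y)$ and the event $\{R_{n-1}>y\}$. As
$G_{n-1}\leqslant s$, we find that almost everywhere
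\[
\frac{2m}{\theta}\,\kappa_n\leqslant\e[t_n^2]+sF\,(2m-F).
\]
When we integrate and use \eqref{eq:moments}, the quadratic terms cancel:
\[
\frac{2m}{\theta}\int\kappa_n\leqslant\int sF^2+\int sF\,(2m-F)=2m\,c^\circ.
\]
Thus $\int\kappa_n\leqslant\theta c^\circ$ for every $n$, and \eqref{eq:identity} gives
$c\leqslant(1+\theta)c^\circ$.

For the lower bound, \eqref{eq:rho} gives $\kappa_n^2\leqslant\rho^2\,\e[t_n^2]\,G_{n-1}$. By \eqref{eq:identity},
\eqref{eq:moments} and the Cauchy--Schwarz inequality, $c^\circ-c\leqslant\rho\sqrt{c\,c^\circ}$. Hence
$x=\sqrt{c/c^\circ}$ satisfies $1-x^2\leqslant\rho x$, that is, $x\geqslant\sqrt{1+\rho^2/4}-\rho/2$. Furthermore,
\eqref{eq:R} implies that $2c\geqslant\e[S]\geqslant c^\circ$. The inputs that prove sharpness are given in
Section~\ref{ss:egs1}.
\end{proof}

\begin{remark}[Waiting times]
The recursion \eqref{recursion} involves only the differences $X_n=B_n-A_{n-1}$, and $W_n$ is the cycle time for the
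customers $(0,X_n^+)$. Suppose that the $X_n^+$ are identically distributed with a finite positive mean. Then
\eqref{eq:main} also bounds the ratio of the mean waiting time to its value for independent differences, with $\rho$
computed from the sequence $\{X_n^+\}$.
\end{remark}

\subsection{More than two stations}\label{ss:many}
Now let the server visit $N\geqslant2$ stations cyclically, and put $M=N-1$. With $A_k=W_k=0$ for $k\leqslant0$, the
waiting times satisfy
\begin{equation}\label{eq:N}
W_n=\Bigl(X_n-\sum_{i=1}^MW_{n-i}\Bigr)^+,\qquad X_n=B_n-\sum_{i=1}^MA_{n-i}.
\end{equation}
In this subsection the sequence of service times is arbitrary but independent of the sequence of preparation times, and
$\rho$ is defined by \eqref{eq:rho} with $B_n$ in place of $J_n$. The $B_n$ have finite means and need not be identically
distributed. A superscript $\circ$ refers to the system with the same service times and with preparation times
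$B_n^\circ$ that are distributed as $B_n$, independently of each other and of everything else. Let
$w_n=\frac1n\sum_{k=1}^n\e[W_k]$.

\begin{theorem}[$N$ stations]\label{th:many}
Under these assumptions, for every $n$,
\[
|w_n-w_n^\circ|\leqslant\rho\sqrt{M\,w_n\,w_n^\circ}\qquad\text{and}\qquad w_n\geqslant w_n^\circ/N.
\]
Consequently,
\begin{equation}\label{eq:many}
w_n\geqslant\max\biggl\{\frac1N,\ \Bigl(\sqrt{1+M\rho^2/4}-\rho\sqrt M/2\Bigr)^2\biggr\}\,w_n^\circ.
\end{equation}
For every $N$ and every bound $\rho$ on the maximal correlation, no larger factor is valid for all $n$.
\end{theorem}
\begin{proof}
Fix $n$. Call a subset of $\{1,\ldots,n\}$ admissible if its elements are at least $N$ apart. Let $T[i,j]$ be the largest
sum of the weights $X_k$ over an admissible, possibly empty, subset of $[i,j]$. We have
$T[1,k]=\max\{T[1,k-1],\,T[1,k-N]+X_k\}$, so \eqref{eq:N} and induction give $T[1,k]=W_1+\cdots+W_k$. Every subset of a
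residue class modulo $N$ is admissible. Hence $\frac1N\sum_kX_k^+\leqslant T[1,n]\leqslant\sum_kX_k^+$, and
$w_n\geqslant w_n^\circ/N$ follows.

Put $a_k=T[1,k-1]-T[1,k-N]$ and $b_k=T^\circ[k+1,n]-T^\circ[k+N,n]$. Then $a_k=W_{k-1}+\cdots+W_{k-M}$ and
$(X_k^\circ-b_k)^+=T^\circ[k,n]-T^\circ[k+1,n]$. Therefore
\begin{equation}\label{eq:sums}
\sum_{k=1}^na_k\leqslant M\,T[1,n],\qquad\sum_{k=1}^n(X_k^\circ-b_k)^+=T^\circ[1,n].
\end{equation}
Consider the weights $X_1,\ldots,X_{k-1},x,X^\circ_{k+1},\ldots,X^\circ_n$, and let $U_k$ be their largest sum over an
admissible set that avoids $k$. Their largest sum over all admissible sets is $U_k+(x-\Theta_k)^+$, where
$\Theta_k=U_k-T[1,k-N]-T^\circ[k+N,n]$. Replacing one weight at a time, we get
\[
T[1,n]-T^\circ[1,n]=\sum_{k=1}^n\bigl((X_k-\Theta_k)^+-(X_k^\circ-\Theta_k)^+\bigr).
\]
Since $T[1,k-N]\leqslant U_k-T^\circ[k+1,n]\leqslant T[1,k-1]$, we have $b_k\leqslant\Theta_k\leqslant b_k+a_k$.

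Condition on the service times and on $B^\circ_{k+1},\ldots,B^\circ_n$, and indicate this by a subscript $k$. Then $b_k$ is
a constant, $X_k$ is a function of $B_k$, and $\Theta_k$ is a function of $B_1,\ldots,B_{k-1}$. Moreover, $X_k^\circ$ is
distributed as $X_k$ and is independent of $\Theta_k$. As
$(x-\Theta_k)^+=\int_{b_k}^\infty\ind{x>y}(1-\ind{\Theta_k>y})\dd y$, it follows that
\begin{align*}
\bigl|\e_k[(X_k-\Theta_k)^+-(X_k^\circ-\Theta_k)^+]\bigr|
&=\Bigl|\int_{b_k}^\infty\cov_k\bigl[\ind{X_k>y},\ind{\Theta_k>y}\bigr]\dd y\Bigr|\\
&\leqslant\rho\sqrt{\e_k[(X_k^\circ-b_k)^+]\;\e_k[a_k]}.
\end{align*}
Take expectations, sum over $k$, and apply the Cauchy--Schwarz inequality and \eqref{eq:sums}. This proves the first
inequality, and \eqref{eq:many} follows as in Theorem~\ref{th:general}. Its sharpness is shown in the second example
below.
\end{proof}

Theorem~\ref{th:many} also bounds $w_n/w_n^\circ$ from above. We have not determined the best upper bound for
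$N\geqslant3$.

\subsection{Examples}\label{ss:egs1}
In both examples the input is stationary, the service times are zero, and $B_n$ equals one with probability $p$ and zero
otherwise. Cycle times and waiting times then coincide. For independent input and $N$ stations, each wait of length one is
followed by $M$ customers who cause no wait, and then by a geometric number of customers, with mean $1/p$, up to and
including the next wait. The long-run mean waiting time for independent input is thus $p/(1+Mp)$.

\medskip\noindent
\textbf{First example.} Let $N=2$, and let $\{B_n\}$ be the Markov chain on $\{0,1\}$ with second eigenvalue $\lambda$.
Its transition probabilities are $p_{0,1}=(1-\lambda)p$ and $p_{1,1}=p+\lambda(1-p)$, and its maximal correlation is
$|\lambda|$. We have $W_n=1$ if and only if $B_n=1$ and $W_{n-1}=0$. Hence $\e[W_n]=p-p_{1,1}\e[W_{n-1}]$, and
\[
\frac{c}{c^\circ}=\frac{1+p}{1+p+\lambda(1-p)}.
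\]
The choice $\lambda=-\rho$, $p=\rho/(1+\rho)$ gives $p_{0,1}=\rho$ and $p_{1,1}=0$, and it attains the upper bound in
\eqref{eq:main}. For $\lambda=\rho$ and $p\to0$, the ratio tends to $1-\rho/(1+\rho)$.

\medskip\noindent
\textbf{Second example.} Let $N\geqslant2$ and $0<\varepsilon\leqslant1$, and take the stationary version of the
following sequence of independent blocks. With probability $1-\eta$ a block is a single zero. With probability $\eta$ it
is a one followed by $M$ independent variables, each equal to one with probability $\varepsilon$. Long blocks occur at
rate $\ell=\eta/(1+M\eta)$ per customer, and $p=\ell(1+M\varepsilon)$. An admissible set contains at most one customer of
each long block, and the first customers of these blocks form an admissible set. So the long-run mean waiting time is
$\ell$.

Given the past, including the boundaries of the blocks, the conditional mean of $B_n$ is $\varepsilon$ with probability
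$M\ell$ and $\eta$ otherwise. Since every function of $B_n$ is affine, the squared maximal correlation is at most
$(M\ell\varepsilon^2+\eta^2)/(p(1-p))$. As $\eta\to0$, this bound and the ratio of the two mean waiting times tend to
\[
r^2=\frac{M\varepsilon^2}{1+M\varepsilon}\qquad\text{and}\qquad x^2=\frac1{1+M\varepsilon},
\]
respectively. These limits satisfy $1-x^2=r\sqrt M\,x$. As $\varepsilon$ runs from zero to one, $r$ increases
continuously from zero and $x^2$ decreases to $1/N$. Hence the factor in \eqref{eq:many} cannot be improved for any
$\rho$. The case $N=2$ shows the same for the lower bound in \eqref{eq:main}.

\section{Dependence through a Markov chain}\label{s:markov}
Let $\{Z_n\}$ be a stationary Markov chain on a standard Borel space, with marginal distribution $\pi$ and transition
operator $Pf(z)=\e[f(Z_{n+1})\mid Z_n=z]$. We assume neither irreducibility nor aperiodicity. The operator $P$ is a
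contraction of the real space $L^2(\pi)$, its adjoint $P^*$ is the transition operator of the reversed chain, and the
chain is reversible if $P=P^*$. We write $\Pi f=\int f\dd\pi$ for the operator of independent sampling, and
$\|\cdot\|_0$ for the operator norm on the functions of mean zero. The maximal correlation of $Z_n$ and $Z_{n+1}$ is
$\|P\|_0$. For a finite chain it is the second largest singular value of the matrix
$(p_{i,j}\sqrt{\pi_i/\pi_j}\,)$.

\subsection{The size of the effect}\label{ss:size}
Assume that, given the chain, the pairs $J_n=(A_n,B_n)$ are independent, with distributions determined by the states
$Z_n$, and that $0<\e[S]<\infty$. This is the first model of \cite{vab}, with a general state space and arbitrary joint
distributions in each state. The mean cycle time $c^\circ$ belongs to the chain $\Pi$.

\begin{theorem}[Markov-modulated customers]\label{th:markov}
In this model, \eqref{eq:main markov} holds with $\rho=\|P\|_0$. For every $\rho\in[0,1]$, neither the upper nor the lower
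bound on $c/c^\circ$ can be improved, even for chains with two states.
\end{theorem}
\begin{proof}
Throughout the proof $\rho=\|P\|_0$. The sequence $Y_n=(Z_n,J_n)$ is a Markov chain. Let $U$ be a function of $Y_n$, with
$\e[U\mid Z_n]=f(Z_n)$, and let $V$ be a function of $Y_1,\ldots,Y_{n-1}$. Then $\cov[U,V]=\cov[Pf(Z_{n-1}),V]$, so $U$ and
$V$ satisfy \eqref{eq:rho}. The upper bound therefore follows from Theorem~\ref{th:general}. Taking
$U=\e[V\mid Y_n]$, we also obtain
\begin{equation}\label{eq:contraction}
\var\bigl[\e[V\mid Y_n]\bigr]\leqslant\rho^2\,\var[V].
\end{equation}

For the lower bound, define
\[
u_n(y)=\p[R_{n-1}>y\mid Y_n],\qquad v_n(y)=\p[R_n>y\mid Y_n],\qquad d_n=u_n-G_{n-1}.
\]
Note that $\e[t_nd_n]=-\kappa_n$. By the Markov property $u_{n+1}=\e[v_n\mid Y_{n+1}]$, so \eqref{eq:contraction} gives
\begin{equation}\label{eq:step}
\int\e[d_{n+1}^2]\leqslant\rho^2\Bigl(\int\e[v_n^2]-\int G_n^2\Bigr).
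\end{equation}
By \eqref{eq:R}, the function $v_n$ equals one below $A_n$ and zero above $S_n$, while $v_n(S_n-y)=1-u_n(y)$ for almost
every $y\in(0,B_n)$. Consequently
\[
\int\e[v_n^2]=\e[R_n]-\e\int_0^{B_n}u_n(1-u_n).
\]
We have $G_{n-1}^2=\e[G_{n-1}u_n]$. Since $u_n\geqslant\max\{0,d_n\}$, $d_n\leqslant1$ and $0\leqslant t_n\leqslant1$, we
also have
\[
u_n(1-u_n)+G_{n-1}u_n=u_n(1-d_n)\geqslant t_nd_n(1-d_n).
\]
Recall that $t_n$ vanishes above $B_n$, and put $q_n=\int\e[t_nd_n^2]$, which lies in $[0,c^\circ]$. Substitution into
\eqref{eq:step} yields
\[
q_{n+1}\leqslant\rho^2\Bigl(\e[R_n]-\int\e[t_nd_n]+q_n+\int G_{n-1}^2-\int G_n^2\Bigr).
\]
Average over $n$, along a subsequence on which the averages of $\e[R_n]$ tend to $c$ and those of $q_n$ tend to a limit
$q$. By \eqref{eq:identity}, the averages of $\int\e[t_nd_n]$ tend to $\Delta=c^\circ-c$. The last two terms telescope,
and we find that $(1-\rho^2)q\leqslant\rho^2(c-\Delta)$. On the other hand, the Cauchy--Schwarz inequality and
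\eqref{eq:moments} with $j=1$ give $\Delta^2\leqslant q\,c^\circ=q(c+\Delta)$. Therefore
\[
(1-\rho^2)\Delta^2\leqslant\rho^2(c^2-\Delta^2),
\]
and so $\Delta\leqslant\rho c$. This says that $c/c^\circ\geqslant1/(1+\rho)=1-\rho/(1+\rho)$. The first example of
Section~\ref{ss:egs1} shows that both bounds are sharp.
\end{proof}

For $0<\rho<1$ this lower bound is strictly larger than the one in \eqref{eq:main}, whereas the two upper bounds
coincide.

\subsection{The direction of the effect}\label{ss:direction}
In this subsection the chain regulates the differences $X_n=B_n-A_{n-1}$. That is, $W_n=(X_n-W_{n-1})^+$, where, given the
chain, the $X_n$ are independent with distributions $\nu_{Z_n}$. The family $\nu=(\nu_z)$ is arbitrary subject to
$\e[X_n^+]<\infty$. This covers modulated preparation times with independent i.i.d.\ service times, and the converse
after a shift of the index. It also allows the chain to regulate the joint distribution of a service time and the next
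preparation time, which extends the second model of \cite{vab}. We write $w(P,\nu)$ for the limit of
$\frac1n\sum_{k=1}^n\e[W_k]$, and we first show that it exists.

Consider functions of the state $z$ and the level $y>0$, with integrals and inner products taken with respect to
$\pi(\mathrm dz)\dd y$. The operators $P$ and $P^*$ act on the variable $z$. Define
\[
(Hh)(z,y)=\int_{(y,\infty)}h(z,x-y)\,\nu_z(\mathrm dx).
\]
The operator $H$ is an average of reflections $y\mapsto x-y$ of intervals $(0,x)$. It is therefore a contraction in $L^2$,
and $\ip{Hh}{h'}=\ip{h}{Hh'}$ for bounded $h$ and $h'$. These integrals converge because $\int H1=\e[X_n^+]$. If
$v=H(1-u)$ and $v'=H(1-u')$ with $u$ and $u'$ bounded, then the symmetry $\ip{v}{1-u'}=\ip{1-u}{v'}$ reads
\begin{equation}\label{eq:reciprocity}
\int v-\int v'=\ip{v}{u'}-\ip{u}{v'}.
\end{equation}

Call $v$ a profile of $P$ if $0\leqslant v\leqslant H1$ and $v=H(1-Pv)$. Profiles exist by the averaging argument of
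Section~\ref{ss:cycle}. By \eqref{eq:reciprocity}, every profile of $P$ has the same integral as every profile of $P^*$.
The functions $v_n(z,y)=\p[W_n>y\mid Z_n=z]$ satisfy $v_n=H(1-P^*v_{n-1})$ almost everywhere, so the weak limit points of
their averages are profiles of $P^*$. As all these functions are dominated by the integrable function $H1$, their integrals
converge along with them. We conclude that $w(P,\nu)$ exists and equals the integral of any profile of $P$.

\begin{theorem}[Comparison of two chains]\label{th:compare}
Let $P$ and $Q$ be transition operators with the same stationary distribution $\pi$, and consider the following
statements.
\begin{itemize}
\item[(i)] $w(P,\nu)\geqslant w(Q,\nu)$ for every family $\nu$.
\item[(ii)] $w(P,\nu)\geqslant w(Q,\nu)$ for every family $\nu$ of distributions on $\{0,1,2\}$.
\item[(iii)] $\sum_{k=1}^\infty\lambda^{k-1}\ip{f}{(Q^k-P^k)f}\geqslant0$ for all $f\in L^2(\pi)$ and $-1<\lambda<1$.
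\item[(iv)] $2\ip{f+Pf}{h-Qh}\leqslant\|f\|^2-\|Pf\|^2+\|h\|^2-\|Qh\|^2$ for all $f,h\in L^2(\pi)$.
\end{itemize}
Then (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). If at least one of the two chains is reversible, all four
statements are equivalent.
\end{theorem}
\begin{proof}
Let $v$ and $v'$ be profiles of $P$ and $Q$ for the same family $\nu$. By \eqref{eq:reciprocity},
\begin{equation}\label{eq:difference}
w(P,\nu)-w(Q,\nu)=\ip{v}{Qv'}-\ip{Pv}{v'}.
\end{equation}

Assume (iv). Since $v-v'=-H(Pv-Qv')$, we have $\|v-v'\|^2-\|Pv-Qv'\|^2\leqslant0$. We add this non-positive quantity to
twice the right-hand side of \eqref{eq:difference} and expand the squares:
\[
2\bigl(w(P,\nu)-w(Q,\nu)\bigr)\geqslant\|v\|^2-\|Pv\|^2+\|v'\|^2-\|Qv'\|^2-2\ip{v+Pv}{v'-Qv'}.
\]
Statement (iv), applied at each level $y$, shows that the right-hand side is non-negative. This proves (i), which contains
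(ii).

Assume (ii). By continuity it suffices to prove (iii) for bounded $f$ and $\lambda\neq0$. Identify a function that is
constant on $(0,1)$ and on $(1,2)$, and zero beyond, with a vector in $\mathbb R^2$. On such functions, a distribution
with masses $1-p_1-p_2$, $p_1$ and $p_2$ at $0$, $1$ and $2$ acts as the matrix
\[
H(p_1,p_2)=\begin{pmatrix}p_1&p_2\\p_2&0\end{pmatrix},
\]
whose norm is at most $p_1+p_2$. Take $p_1>0$ small and $p_2=\sqrt{\lambda^2+\lambda p_1}$. Then $p_2>0$ and $p_1+p_2<1$, and
$H_0=H(p_1,p_2)$ has a unit eigenvector $e$ with eigenvalue $-\lambda$. Let $v_0=H_0(\mathbf1-v_0)$ be the profile of this
distribution without modulation, where $\mathbf 1=(1,1)^{\top}$. The first coordinate of $\mathbf1-v_0$ is at least
$1-p_1-p_2>0$. Hence the triangular system $H(k_1,k_2)(\mathbf1-v_0)=e$ has a real solution $(k_1,k_2)$.

For small $\varepsilon>0$, let $\nu_z$ have mass $p_j+\varepsilon k_jf(z)$ at $j=1,2$, and the remaining mass at zero. The
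corresponding operator $H$ has norm less than one. The profile $v$ is therefore the limit of the iterates that start from
zero, so it is a step function of the above kind. Its equation becomes $v-v_0=\varepsilon fe-HP(v-v_0)$, and the same holds
for $v'$ with $Q$. Since $H=H_0+O(\varepsilon)$ and $H_0e=-\lambda e$, we obtain in $L^2$ that
\[
v=v_0+\varepsilon\phi e+O(\varepsilon^2),\qquad v'=v_0+\varepsilon\phi'e+O(\varepsilon^2),
\]
where $\phi=f+\lambda P\phi$ and $\phi'=f+\lambda Q\phi'$. As $v_0$ does not depend on $z$, subtracting it from $v$ and $v'$
does not change the right-hand side of \eqref{eq:difference}. Thus
\begin{align*}
\lim_{\varepsilon\to0}\frac{w(P,\nu)-w(Q,\nu)}{\varepsilon^2}
&=\ip{f+\lambda P\phi}{Q\phi'}-\ip{P\phi}{f+\lambda Q\phi'}\\
&=\ip{f}{Q\phi'-P\phi}=\sum_{k=1}^\infty\lambda^{k-1}\ip{f}{(Q^k-P^k)f},
\end{align*}
and (iii) follows.

Finally, assume (iii), and let $T\in\{P,Q\}$ be reversible. For a contraction $K$ and $|\lambda|<1$, put
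\[
\Sigma_K(\lambda)=(I+\lambda K)(I-\lambda K)^{-1}=I+2\sum_{k=1}^\infty\lambda^kK^k.
\]
Let $0<\lambda<1$. Statement (iii), at $-\lambda$ and at $\lambda$, shows that for all $a,b\in L^2(\pi)$,
\[
\ip{a}{\Sigma_Q(-\lambda)a}\leqslant\ip{a}{\Sigma_P(-\lambda)a},\qquad
\ip{b}{\Sigma_P(\lambda)b}\leqslant\ip{b}{\Sigma_Q(\lambda)b}.
\]
The operators $\Sigma_T(-\lambda)$ and $\Sigma_T(\lambda)$ are self-adjoint, positive and inverse to each other. Hence
\[
2\ip ab\leqslant\ip{a}{\Sigma_T(-\lambda)a}+\ip{b}{\Sigma_T(\lambda)b}
\leqslant\ip{a}{\Sigma_P(-\lambda)a}+\ip{b}{\Sigma_Q(\lambda)b}.
\]
For $a=f+\lambda Pf$ and $b=h-\lambda Qh$, the right-hand side equals
$\|f\|^2-\lambda^2\|Pf\|^2+\|h\|^2-\lambda^2\|Qh\|^2$. Letting $\lambda\to1$, we obtain (iv).
\end{proof}

Statement (iii) involves only the autocovariances of functions of the two chains. For finite chains, statement (iv) asks
whether one explicit matrix is positive semidefinite. It takes a simple form when one chain is $\Pi$.

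\begin{corollary}[Comparison with independent input]\label{c:iid}
Let $P$ be any transition operator with stationary distribution $\pi$. Then $w(P,\nu)\geqslant w(\Pi,\nu)$ for all $\nu$ if
and only if $\|I+2P\|_0\leqslant1$, and $w(P,\nu)\leqslant w(\Pi,\nu)$ for all $\nu$ if and only if $\|I-2P\|_0\leqslant1$.
\end{corollary}
\begin{proof}
The chain $\Pi$ is reversible. Adding constants to $f$ and $h$ does not change (iv), so we may take both of mean zero. For
the pair $(P,\Pi)$, the worst choice is $h=f+Pf$, and (iv) becomes $\|f+Pf\|^2\leqslant\|f\|^2-\|Pf\|^2$. This is
equivalent to $\|f+2Pf\|\leqslant\|f\|$. For the pair $(\Pi,P)$, the worst choice is $f=h-Ph$, and in the same way (iv)
becomes $\|h-2Ph\|\leqslant\|h\|$.
\end{proof}

In particular, a chain that remains in its current state with probability at least $1/2$ never lengthens the mean wait in
this model, because $2P-I$ is then a transition operator.

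\subsection{Examples}\label{ss:egs2}
The examples of \cite[Section~2.3]{vab} use four states, exponential distributions, service rates
$(\lambda_i)=(1,100,1,100)$, and preparation rates $\mu_j$ proportional to a parameter $u$.

\medskip\noindent
\textbf{First example.} In the third example of \cite{vab}, the chain moves to a uniformly chosen state of the opposite
parity. The service distribution depends on the parity of the state, and the preparation distribution on whether the state
lies in $\{1,2\}$ or in $\{3,4\}$. Since $Z_n$ determines the parity of $Z_{n-1}$, the chain regulates the differences
$X_n$. In the system used for comparison there, all transition probabilities are $1/4$, and the $X_n$ are independent with
the same marginal distribution. The two mean waiting times were found to be very close. The transition matrix is symmetric
with eigenvalues $1,-1,0,0$, so $\|I+2P\|_0=1$. By Corollary~\ref{c:iid}, the autocorrelated system has at least as long a
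mean wait for every $u$. This remains true when the four exponential distributions are replaced by any others with finite
means.

\medskip\noindent
\textbf{Second example.} We return to the model of Section~\ref{ss:size}, in which $Z_n$ regulates both $A_n$ and $B_n$, and
show that it has no counterpart of Theorem~\ref{th:compare}. Let the chain be finite with all $\pi_i>0$. From
\eqref{recursion},
\begin{equation}\label{eq:light}
0\leqslant X_n^+-W_n\leqslant X_n^+\,\ind{X_{n-1}>0}.
\end{equation}
Fix states $i$ and $j$. Let the service time be zero in state $i$ and one elsewhere. Let the preparation time be one with
probability $\varepsilon$ in state $j$, and zero in all other cases. By \eqref{eq:light}, the mean waiting time is
$\varepsilon\pi_ip_{i,j}+O(\varepsilon^2)$. Suppose that $P$ causes at least as much waiting, for all distributions, as a
chain $Q$ with the same stationary distribution. Then $p_{i,j}\geqslant q_{i,j}$ for all $i$ and $j$, and hence $P=Q$.

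The direction can change even within the second example of \cite{vab}, where $(\mu_j)=(10u,u/2,10u,u/2)$ and the cyclic
chain was reported to give longer waits than independent sampling. Given the chain, $X_n$ and $X_{n-1}$ are independent in
that example, so \eqref{eq:light} shows that the mean waiting time is
\[
\sum_{i,j}\pi_ip_{i,j}\,\frac{\lambda_i}{\mu_j(\lambda_i+\mu_j)}+O(u^{-3}),\qquad u\to\infty.
\]
This is asymptotic to $2.5/u^2$ for the cyclic chain and to $101.2525/u^2$ for independent sampling. For large $u$,
autocorrelation therefore divides the mean waiting time by about forty. In this model the direction of the effect depends
on the distributions, while its size, measured by the mean cycle time, always obeys Theorem~\ref{th:markov}.

\end{document}
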